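# "Noisier" Noise Contrastive Estimation is (Almost) the Best Possible Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

"Noisier" Noise Contrastive Estimation (N²CE) scales the noise by a magnitude $M$ and approaches maximum likelihood as $M\to\infty$. We ask whether a finite $M$ is better than this limit, and whether any other objective is better still. Consider $n$ observations, an unnormalized model of pseudo-dimension $V$, and a true density ratio at most $B$. We show that the worst-case squared Hellinger risk of N²CE, with its output clipped at $B$, is of exact order
$$\min\Big\{1,\ \Big(1+\frac BM\Big)\frac Vn\log\frac{12Mn}{V}\Big\}.$$
Thus $M=B$ needs about $V\log B$ observations, while maximum likelihood has no guarantee at any sample size. Our main result is that, when $\log B\le V$, no objective improves on $M=B$ by more than a constant factor. Here an objective is any rule that scores a candidate from the data without looking at the other candidates. Without a bound on the ratio, no objective is even uniformly consistent on models of a fixed dimension. Estimators built from pairwise tests are known to need only about $V$ observations, so the factor $\log B$ is the price of learning by maximization.

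## 1 Introduction

Most generative models are trained by choosing an objective and maximizing it over an architecture. Noise Contrastive Estimation (NCE; Gutmann & Hyvärinen, 2012) is such an objective for unnormalized models. It fits the ratio $r_*=q_*/q_0$ between the data distribution and a noise distribution by logistic regression.

NCE deteriorates when this ratio takes large values, a difficulty known as the *density chasm* (Rhodes et al., 2020; Lee et al., 2023). Yu et al. (2026) respond by scaling the noise with a virtual magnitude $M$, and show that the resulting N²CE gradient tends to that of Maximum Likelihood Estimation (MLE). In their account MLE is the target, and $M$ is kept finite because of Monte Carlo variance.

We remove the Monte Carlo error and ask what remains. *Which $M$ gives the best estimator, and could a different objective cross the chasm with fewer observations?* A finite $M$ limits the reward for putting a spike on an observation, which protects against a classical failure of MLE. It turns out that, in the regime of large models, no objective gives better protection.

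We make two **contributions**. i) *For N²CE*, we determine the worst-case risk at every $M\in[1,\infty]$. The model needs no boundedness, compactness or smoothness, and the cost of the chasm is logarithmic in the ratio. ii) *For all objectives*, we prove a matching lower bound whenever the dimension of the model is at least the size of the chasm in nats. It covers objectives that are non-additive, randomized or arbitrarily penalized. To our knowledge it is the first separation, on well-specified models of finite dimension, between all such objectives and estimators based on pairwise tests. Appx. A discusses related work.

## 2 Background

**Models and loss.** We observe $\mathbf x=(x_1,\dots,x_n)$, drawn i.i.d. from $q_*=r_*q_0$. A *model* $\mathcal F$ is a set of measurable functions $r:\mathcal X\to[0,\infty)$, not necessarily normalized. For measurability, we assume it has a countable subset that is dense under pointwise convergence. Its *pseudo-dimension* is the VC dimension of the sets $\{(z,\tau):r(z)>\tau\}$, $r\in\mathcal F$.

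Densities are taken with respect to $q_0$, and $h^2(r,r')=\frac12\mathbb E_{q_0}(\sqrt r-\sqrt{r'})^2$. We write $[r]_B$ for the density proportional to $r\wedge B=\min(r,B)$, with $[r]_B=1$ if $r=0$ a.e.

**N²CE and MLE.** On a fixed data set, the N²CE objective is
$$\widehat{\mathcal L}_M(r)=\frac1n\sum_{i=1}^n\log\frac{r(x_i)}{M+r(x_i)}+M\,\mathbb E_{q_0}\Big[\log\frac M{M+r}\Big].\tag{1}$$
The noise expectation is exact: (1) is the function that stochastic gradients follow when the noise is redrawn at each step. Vanilla NCE is $M=1$. For $M=\infty$ we use the log-likelihood $\widehat{\mathcal L}_\infty(r)=\frac1n\sum_i\log r(x_i)-\log\mathbb E_{q_0}r$.

**$\rho$-estimation.** A $\rho$-estimator compares each pair of candidates by a bounded test statistic and selects a candidate whose worst comparison is nearly best. On a countable model of densities that contains $r_*$ and has pseudo-dimension $V\le n$, it satisfies
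$$\mathbb E\,h^2(\hat r,r_*)\le C\frac Vn\log\frac{en}V\tag{2}$$
(Baraud et al., 2017; Baraud & Birgé, 2018). We use (2) only for comparison. Throughout, $c,C,V_0$ and the constants in $\asymp$ are positive and universal.

## 3 Noise Magnitude and Worst-Case Risk

### 3.1 Objectives

An *objective* is a function $\Phi(r;\mathbf x,\xi)\in[-\infty,\infty]$, measurable in the data $\mathbf x$ and an independent random seed $\xi$. It may depend on $n,V,B,q_0$ and on the whole function $r$. It may not depend on the model, or on a model-specific parameterization. Likelihood with any penalty on $r$, score matching, kernel and Wasserstein distances, and adversarial losses with a fixed critic class are all objectives.

Let $\hat r$ maximize $\Phi$ over $\mathcal F$, with ties broken uniformly at random. Define
$$\mathcal R(\Phi)=\sup_{\mathcal F,\,r_*}\ \mathbb E\,h^2([\hat r]_B,r_*),\qquad \gamma(M)=\frac Vn\log\frac{12Mn}V .$$
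The supremum is over finite models of pseudo-dimension at most $V$ and densities $r_*\in\mathcal F$ with $r_*\le B$. In statements about $\mathcal R$, we take $q_0$ uniform on $[0,1)$. A measure-preserving change of variables transfers them to any atomless noise on $\mathbb R^d$.

### 3.2 The Risk at Every Noise Magnitude

**Theorem 3.1 (Upper bound).** *Let $q_0$ and $r_*$ be arbitrary, let $\mathcal F$ have pseudo-dimension at most $V$, where $1\le V\le n$, and let $1\le M<\infty$. There is a random variable $Z$ with $\mathbb Ee^{nZ}\le e^{3n\gamma(M)}$ such that, almost surely, for all $B>0$ and all $r\in\mathcal F$ with $\widehat{\mathcal L}_M(r)>-\infty$,*
$$h^2([r]_B,r_*)\le5\Big(1+\frac BM\Big)\Big(Z+\frac{\widehat{\mathcal L}_M(r_*)-\widehat{\mathcal L}_M(r)}2\Big)+2q_*(r_*>B).$$
*In particular, any estimator $\hat r\in\mathcal F$ with $\widehat{\mathcal L}_M(\hat r)\ge\widehat{\mathcal L}_M(r_*)$ satisfies*
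$$\mathbb E\,h^2([\hat r]_B,r_*)\le15\Big(1+\frac BM\Big)\gamma(M)+2q_*(r_*>B).\tag{3}$$

*Sketch of Proof.* By Jensen's inequality, the virtual noise can be replaced by about $Mn$ real noise points. A counting bound for logistic regression on these points controls overfitting at a cost logarithmic in their number. Concavity of (1) in $\log\frac r{M+r}$ converts this into a distance bound. The full proof is in Appx. B.1.

**Theorem 3.2 (Exact risk).** *For $V_0\le V\le n$, $B\ge2$ and $1\le M\le\infty$,*
$$\mathcal R(\widehat{\mathcal L}_M)\asymp\min\Big\{1,\Big(1+\frac BM\Big)\gamma(M)\Big\}.$$

**Remark.** The curve is U-shaped and lopsided. Its minimum order is attained at $M=B$. Choosing $M$ too small costs nearly a factor $B/M$, while every $M$ between $B$ and a fixed power of $Bn/V$ is optimal up to constants. Yu et al. (2026, Prop. 3.3) find a different U-shape, caused by estimating a gradient from finitely many noise samples. The one here persists with unlimited noise. The proof is in Appx. B.3.

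### 3.3 A Lower Bound for Every Objective

Call an objective *pointwise* if it has the form $\frac1n\sum_i\varphi(r(x_i),\nu_r)$, where $\nu_r$ is the law of $r$ under $q_0$. We require $\varphi(a,\nu)$ to be finite when $a>0$ and $\nu$ has finite support in $(0,\infty)$. With exact noise expectations, this class contains (1), MLE, the objective of Nguyen et al. (2010), the family of Pihlaja et al. (2010), and their versions with the ratio penalty of Yu et al. (2026).

**Theorem 3.3 (Lower bound).** *Let $V_0\le V\le n$ and $B\ge2$.*

*(i) Every objective satisfies*
$$\mathcal R(\Phi)\ge c\min\Big\{1,\ \frac Vn\Big(\log\frac{en}V+\min\{V,\log B\}\Big)\Big\}.$$

*(ii) Every pointwise objective satisfies $\mathcal R(\Phi)\ge c\min\{1,\gamma(B)\}$.*

*(iii) If $\log\log B\ge Cn^2$, every objective satisfies $\mathcal R(\Phi)\ge c$.*

*The bounds hold even if all members of the model are positive densities bounded by $B$.*

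*Sketch of Proof of (i).* The true density is concentrated on random sets, at one of $K\approx\log_2B$ levels in each of $L\approx VK$ blocks. Lower every level by one, sending the bottom level to the top. The result is far from the truth. Only about $L/K\approx V$ observations lie in blocks that wrapped around, and a model of dimension $O(V)$ can refit those. The refitted density and the data then have essentially the same joint law as the true density and the data. Changing $O(\sqrt L)$ further blocks lifts the false candidate to the median score, and this is affordable when $K\le V$. The full proof is in Appx. B.4 and B.5.

**Corollary 3.4 (Optimality).** *If $V_0\le V\le n$ and $2\le B\le e^V$, then*
$$\inf_\Phi\mathcal R(\Phi)\ \asymp\ \mathcal R(\widehat{\mathcal L}_B)\ \asymp\ \min\{1,\gamma(B)\}.$$
*Among pointwise objectives, the same holds for every $B\ge2$.*

This combines Theorems 3.2 and 3.3. Table 1 lists the resulting sample sizes.

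| Method | Order of the sample size |
|---|---|
| MLE ($M=\infty$) | no finite size suffices |
| NCE ($M=1$) | $VB\log B$ |
| **N²CE ($M=B$)** | $V\log B$ |
| Best objective, when $\log B\le V$ | $V\log B$ |
| $\rho$-estimator, on normalized models | $V$ |

*Table 1: Observations needed to reach a fixed small worst-case risk.*

**Remark.** Part (iii) already holds at dimension $V_0$, where (2) gives risk $O(\log n/n)$. Hence an estimator that is uniformly consistent over all models of that dimension cannot come from a model-independent ranking of densities. This is reminiscent of Arrow's impossibility theorem, although the proof does not use it.

## 4 Examples

**Unconstrained energy-based models.** Let $r=e^f$, where $f$ is a ReLU network with $P$ parameters and depth $D$. Then $V=O(PD\log P)$ (Bartlett et al., 2019). Bound (3) applies with no constraint on the weights or outputs during training. Corollary 3.4 applies to this value of $V$ when the log-ratio does not exceed it.

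**The Gaussian chasm.** Let $q_0=\mathcal N(0,I)$, $q_*=\mathcal N(\mu,I)$ and $\Delta=D_{\rm KL}(q_*\|q_0)>0$. Under $q_*$ we have $\log r_*\sim\mathcal N(\Delta,2\Delta)$, so $q_*(r_*>ne^{2\Delta})\le1/n$. With $M=B=ne^{2\Delta}$, bound (3) gives risk $O(V(\Delta+\log n)/n)$ on every model of pseudo-dimension $V$ containing $r_*$. The cost in data is at most linear in the divergence.

**Gaussian mixtures.** Mixtures of a fixed number of Gaussians with free variances have unbounded likelihood once there are two components. Their pseudo-dimension is finite (Karpinski & Macintyre, 1997). Take Gaussian noise and $B=M=M_n$. By (3), N²CE is consistent at every mixture in the model whenever $M_n\to\infty$ and $\log M_n=o(n)$.

## 5 Conclusion

A finite noise magnitude has a statistical benefit of its own. Matching it to the size of the ratio gives the best worst-case risk of any objective when $\log B\le V$, and of any pointwise objective in general.

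Two limitations remain. For arbitrary objectives with $\log B$ much larger than $V$, our upper and lower bounds do not match in general. We also count only observations. Maximizing (1) may be computationally hard and may require very many noise samples.

## Reproducibility Statement

There are no experiments. Appx. B proves all three theorems. The numerical constants have not been optimized.

## A Related Work

**Noise contrastive estimation.** Large-noise limits are studied by Gutmann & Hyvärinen (2012), Barthelmé & Chopin (2015) and Riou-Durand & Chopin (2018). Fithian & Hastie (2013) use a virtual weight for point processes. The closest finite-sample bounds we know are those of Ryu et al. (2025), for exponential families with bounded statistics and ratios, and Xu et al. (2025), for truncated networks and sub-exponential ratios. Theorem 3.1 allows unbounded models and any true ratio, and Theorem 3.2 shows that its dependence on $M$ is sharp. Unlike those works, we take the noise expectation to be exact.

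**Universal estimation.** Failures of MLE caused by spikes are classical (Le Cam, 1990). Birgé & Massart (1993) show that particular minimum contrast estimators are suboptimal on very large nonparametric classes. Theorem 3.3 concerns all objectives and finite dimension. It does not apply to $\rho$-estimators or to the minimum-distance estimator of Compton & Li (2026), whose criteria are built from the model. Muandet (2022) proves an Arrow-type theorem for a different problem, aggregation across environments.

**Techniques.** The upper bound combines the Poisson view of NCE, the sum of Shtarkov (1987), covering on the sample as in Bilodeau et al. (2023), and a midpoint argument of the kind used by Birgé & Massart (1993). Lemma B.4 is a lower bound of a known type (cf. Birgé & Massart, 1998), included for completeness. Theorem 3.3(i) uses an elementary form of the blowing-up principle of Ahlswede et al. (1976). The random scale in part (iii) follows an idea of Charikar et al. (2007) and Drucker (2013).

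## B Detailed Derivations and Proofs

### B.1 Proof of Theorem 3.1

Write $u=r/(M+r)$ and $u_*=r_*/(M+r_*)$. Then $\widehat{\mathcal L}_M(r)=\frac1n\sum_i\log u(x_i)+M\mathbb E_{q_0}\log(1-u)$, and $\widehat{\mathcal L}_M(r_*)$ is almost surely finite.

**Lemma B.1 (Overfitting).** *For a model $\mathcal G$ of pseudo-dimension at most $V\le n$, there is a random variable $Z$ with $\mathbb Ee^{nZ}\le e^{3n\gamma(M)}$ and $\widehat{\mathcal L}_M(r)-\widehat{\mathcal L}_M(r_*)\le Z$ for all $r\in\mathcal G$.*

*Proof.* Let $N$ be Poisson with mean $\lambda=n(M+1)$. Draw $z_1,\dots,z_N$ from $(q_*+Mq_0)/(M+1)$ and independent labels $y_i\sim\mathrm{Bernoulli}(u_*(z_i))$. The points labelled 1 and 0 form independent Poisson processes with intensities $nq_*$ and $nMq_0$. Put
$$\Lambda(r)=\prod_{y_i=1}\frac{u(z_i)}{u_*(z_i)}\prod_{y_i=0}\frac{1-u(z_i)}{1-u_*(z_i)},\qquad\Lambda^*=\sup_{r\in\mathcal G}\Lambda(r).$$

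Let $J=\lceil\lambda/V\rceil\ge2$ and $a_i=\lceil Ju(z_i)\rceil/J$. The vector $(a_i)$ is determined by the $NJ$ indicators $\mathbf 1\{r(z_i)>Mj/(J-j)\}$, $0\le j<J$. By Sauer's lemma, the number of such vectors is at most
$$\sum_{i\le V}\binom{NJ}i\le J^{2V}(1+J^{-2})^{NJ}\le J^{2V}e^{N/J}.$$
Since $u(z_i)\le a_i$ and $1-u(z_i)\le1-a_i+1/J$,
$$\mathbb E[\Lambda^*\mid N,z]\le\sum_{(a_i)}\ \sum_{y\in\{0,1\}^N}\prod_ia_i^{y_i}(1-a_i+1/J)^{1-y_i}\le J^{2V}e^{2N/J}.$$
Therefore $\mathbb E\Lambda^*\le J^{2V}\exp(\lambda(e^{2/J}-1))\le J^{2V}e^{4V}$.

Now fix the points labelled 1 to be $x_1,\dots,x_n$, and define $e^{nZ}$ as the mean of $\Lambda^*$ over the points labelled 0. The corresponding mean of $\log\Lambda(r)$ is $n(\widehat{\mathcal L}_M(r)-\widehat{\mathcal L}_M(r_*))$. By Jensen's inequality it is at most $nZ$.

Exactly $n$ points are labelled 1 with probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$, and they are then i.i.d. from $q_*$. Hence $\mathbb Ee^{nZ}\le e\sqrt n\,J^{2V}e^{4V}$. Using $e\sqrt n\le(en/V)^V$, $J\le3Mn/V$ and $9e^5\le12^3$, this is at most $(12Mn/V)^{3V}$. ∎

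*Proof of Theorem 3.1.* For $r\in\mathcal F$, define $r^\circ$ by $u^\circ=\sqrt{uu_*}$. At each point, $r^\circ$ is a fixed continuous nondecreasing function of $r$. So $\mathcal G=\{r^\circ:r\in\mathcal F\}$ is a model of pseudo-dimension at most $V$. Take $Z$ from Lemma B.1.

Let $\theta=\operatorname{arsinh}\sqrt{r/M}$, so that $\sqrt u=\tanh\theta$, and define $\theta_*$ likewise. Then
$$\frac{1-\sqrt{uu_*}}{\sqrt{(1-u)(1-u_*)}}=\cosh(\theta-\theta_*).$$
With $D=M\mathbb E_{q_0}\log\cosh(\theta-\theta_*)$, this gives $\widehat{\mathcal L}_M(r^\circ)=\frac12\widehat{\mathcal L}_M(r)+\frac12\widehat{\mathcal L}_M(r_*)+D$. Consequently
$$0\le D\le Z+\tfrac12\big(\widehat{\mathcal L}_M(r_*)-\widehat{\mathcal L}_M(r)\big).\tag{4}$$

The map $y\mapsto\operatorname{arsinh}(y/\sqrt M)$ is increasing, with derivative at least $(M+B)^{-1/2}$ on $[0,\sqrt B]$. Thus
$$|\theta-\theta_*|\ge\frac{|\sqrt{r\wedge B}-\sqrt{r_*\wedge B}|}{\sqrt{M+B}},$$
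and the right side is at most 1. On $[0,1]$ we have $\log\cosh t\ge t^2/2-t^4/12\ge5t^2/12$. In the norm of $L^2(q_0)$, it follows that
$$\|\sqrt{r\wedge B}-\sqrt{r_*\wedge B}\|^2\le\tfrac{12}5(1+B/M)D.$$
Also $\|\sqrt{r_*\wedge B}-\sqrt{r_*}\|^2\le q_*(r_*>B)$.

Let $\beta\le\pi/2$ be the angle between $\sqrt{r\wedge B}$ and the unit vector $\sqrt{r_*}$. Then
$$h^2([r]_B,r_*)=1-\cos\beta\le\sin^2\beta\le\|\sqrt{r\wedge B}-\sqrt{r_*}\|^2\le5(1+B/M)D+2q_*(r_*>B).$$
If $r=0$ a.e., the norm equals 1 and the bound still holds. Now apply (4). Bound (3) follows because $\mathbb EZ\le3\gamma(M)$. ∎

### B.2 Tools for the Lower Bounds

From now on $v=\lfloor V/210\rfloor$, and $V_0$ is large enough that $v\ge10^6$. Note that $n/v\ge210$.

**Lemma B.2 (Dimension).** *Fix a function on $[0,1)$ and two linear orders of $[0,1)$. Overwrite the function by constants on at most $a\ge1$ disjoint intervals of the first order, and then on at most $b$ disjoint intervals of the second. The resulting class, together with any one further function, has pseudo-dimension at most $42(a+b)$.*

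*Proof.* Take $m$ pairs $(z_i,\tau_i)$, sorted by $z_i$ in the relevant order. An interval covers a run of positions $(p,p']$. The pattern that a constant produces on this run is determined by its number $o$ of ones. The triples $p\le p+o\le p'$ for $a$ disjoint runs form a nondecreasing sequence in $\{0,\dots,m\}$, so there are at most $\binom{m+3a}{3a}\le(4/3)^m4^{3a}$ choices. The second stage is counted in the same way. Shattering therefore requires $2^m\le2(16/9)^m4^{3(a+b)}$. Since $\log_2(9/8)>1/6$, we get $m\le6+36(a+b)$. ∎

**Lemma B.3 (Empty cells).** *Let $T=\lceil4n/\log(n/v)\rceil$. Then $8v\le T\le5n/\log(n/v)$. Among $T$ disjoint cells of probability at most $1/T$ each, at least $4v$ contain no observation with probability at least $1/2$.*

*Proof.* Each cell is empty with probability at least $e^{-2n/T}\ge\sqrt{v/n}$. The mean number of empty cells is thus at least $4v\sqrt{n/v}/\log(n/v)\ge8v$. The indicators are negatively correlated, so the variance is at most the mean. Apply Chebyshev's inequality. ∎

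**Lemma B.4.** *Every objective satisfies $\mathcal R(\Phi)\ge\frac{3v}{40n}\log\frac nv$.*

*Proof.* Split $[0,1)$ into $T+v$ equal cells. For each set $O$ of $v$ cells, let $r_O\le2$ be the uniform density outside $O$. This model has pseudo-dimension at most $42v$, and $h^2(r_O,r_{O'})=|O'\setminus O|/T$.

Choose the true $O$ uniformly. Given the data, it is uniform among the $v$-subsets of the empty cells. If at least $4v$ cells are empty, every choice $O'$ has conditional expected loss at least $3v/(4T)$. Apply Lemma B.3. ∎

### B.3 Proof of Theorem 3.2

The upper bound follows from (3) and $h^2\le1$. For the lower bound, let $r_*=1$ on $I=[0,\frac12)$, $r_*=B/2$ on $A=[\frac12,\frac12+\frac1B)$, and $r_*=0$ elsewhere.

The model consists of $r_*$ and a set of competitors. A competitor multiplies $r_*$ by $e^s$ on one half of $A$ and by $e^{-s}$ on the other, in either order, where $0<s\le\frac12$ is fixed below. It also overwrites $r_*$ by a fixed constant on at most $v$ cells of a fixed grid on $I$. By Lemma B.2, the pseudo-dimension is at most $V$.

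**Loss.** On the two halves of $A$, a competitor has $[r]_B=\alpha^2e^{\pm s}r_*$ for some $\alpha>0$. Hence
$$h^2([r]_B,r_*)\ge\frac18\min_\alpha\sum_\pm(\alpha e^{\pm s/2}-1)^2=\frac{(e^{s/2}-e^{-s/2})^2}{8(e^s+e^{-s})}\ge\frac{s^2}{20}.$$

**Cost on $A$.** Let $M<\infty$, and let $g(s)$ be the contribution of $A$ to (1). On $A$ we have $B/4\le r\le B$, so $Mu\le B$ and $1-u\le4M/(M+B)$. Thus
$$|g''|=\frac1n\sum_{x_i\in A}u(1-u)+M\int_Au(1-u)\le\frac{8M}{M+B}.$$
One of the two orders therefore lowers the objective by at most $4s^2M/(M+B)$.

**Gain on $I$.** There are two choices for the constant and the grid.

- Use the constant $3M$ and a fine grid. With probability at least $1/2$, the set $I$ contains at least $v$ observations. Covering $v$ of them raises the data term by at least $\frac vn(\log(1+M)-\log\frac43)$. For a fine enough grid, the net gain is at least $G_1=\frac v{2n}\log(1+M)$.
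- Use the constant $0$ and $T$ equal cells. By Lemma B.3, with probability at least $1/2$ we can zero out $v$ empty cells. This gains $\frac v{2T}M\log(1+\frac1M)\ge G_2=\frac v{15n}\log\frac nv$.

Make the choice that gives $G=\max(G_1,G_2)\ge c\gamma(M)$, and set $s^2=\min\{\frac14,(1+B/M)G/5\}$. With probability at least $1/2$, a competitor strictly beats $r_*$. The risk is then at least $s^2/40$, as required.

For $M=\infty$, take $s=\frac12$, a large constant $U$, and a grid so fine that all competitors have mass at most 3. If $I$ contains an observation, some competitor gains at least $\frac1n\log U-\frac12-\log3>0$. ∎

### B.4 The Construction for Theorem 3.3

Fix $\varepsilon\in(0,1]$ and integers $L\ge1$ and $K\ge2$ with $2^K\le B$. Split $[0,\varepsilon)$ into $L$ equal *blocks*, each block into $50n^2$ equal *slots*, and each slot into $2^K$ equal *leaves*. A *key* $\kappa$ selects one leaf in each slot.

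Identify $\mathbb Z_K$ with $\{0,\dots,K-1\}$. For $k\in\mathbb Z_K^L$, define a density $r_{k,\kappa}\le B$ as follows. It equals 1 on $[\varepsilon,1)$. In a slot of block $j$, it equals $2^{k_j}$ on the dyadic subinterval of relative length $2^{-k_j}$ containing the selected leaf, and 0 on the rest of the slot. Every slot has the same probability under all these densities.

Let $d_H$ denote Hamming distance. If $\ell_j\ne k_j$, then on each slot of block $j$ the integral of $\sqrt{r_{k,\kappa}r_{\ell,\kappa'}}$ is at most $2^{-1/2}$ times the length of the slot. So, for all keys,
$$d_H(k,\ell)\ge L/2\quad\Longrightarrow\quad h^2(r_{k,\kappa},r_{\ell,\kappa'})\ge\varepsilon/8.\tag{5}$$

**The model.** For $1\le t<K$, let $k-t$ denote subtraction of $t$ from every coordinate, modulo $K$. The model $\mathcal F(k,t,\kappa)$ contains the truth $r_{k,\kappa}$ and all competitors $r_{\ell,\kappa'}$ with
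$$d_H(\ell,k)\ge L/2,\qquad d_H(\ell,k-t)\le v,\qquad d_H(\kappa',\kappa)\le v.$$

To bound its dimension, let $d(z)$ be the largest depth at which $z$ and the leaf selected by $\kappa$ in its slot share a dyadic subinterval. On block $j$ we have $r_{\ell,\kappa}=2^{\ell_j}\mathbf 1\{d\ge\ell_j\}$. Order points by block, then by $d(z)$, then by position. In this order, $r_{\ell,\kappa}$ arises from $r_{k-t,\kappa}$ by overwriting at most $2v$ intervals. Passing to $\kappa'$ overwrites at most $3v$ ordinary intervals. By Lemma B.2, the pseudo-dimension is at most $210v\le V$.

**The experiment.** Draw $(k,t)$ from any distribution, draw an independent uniform key $\kappa$, and draw the data from $r_{k,\kappa}$. Let $n_j$ be the number of observations in block $j$. These counts are independent of $(k,t)$.

Let $\mathcal E$ be the event that no slot contains two observations, so that $\mathbb P(\mathcal E)\ge0.99$. On $\mathcal E$, let $\kappa^{\mathbf x}$ select the leaf of the observation in each occupied slot and agree with $\kappa$ elsewhere. Define
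$$\phi(\ell)=\Phi(r_{\ell,\kappa^{\mathbf x}};\mathbf x,\xi),\qquad\ell\in\mathbb Z_K^L .$$
Call $\ell$ *affordable* if $d_H(\ell,k)\ge L/2$ and
$$\sum_{j:\,k_j<t}n_j+\sum_{j:\,\ell_j\ne(k-t)_j}(1+n_j)\le v.\tag{6}$$

**Lemma B.5 (Reduction).** *The event $\mathcal E$ is independent of $(k,t)$. Given $\mathcal E$, so is the pair $(\phi,(n_j))$. Moreover, $\mathcal R(\Phi)\ge\varepsilon p/16$, where*
$$p=\mathbb P\big(\mathcal E\text{ holds and }\phi(\ell)\ge\phi(k)\text{ for some affordable }\ell\big).$$

*Proof.* The list of slots of the observations is independent of $(k,t,\kappa)$ and determines $\mathcal E$. Condition on $(k,t)$ and on a list without repeated slots. Averaging over the key, the observations are independent and uniform in their slots, or in $[\varepsilon,1)$. The leaves selected in unoccupied slots are uniform and independent of the observations. Hence the conditional law of $(\mathbf x,\kappa^{\mathbf x})$ does not involve $(k,t)$. This proves the independence claims.

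An observation in block $j$ shares its dyadic subinterval of depth $k_j$ with the selected leaf. So $r_{\ell,\kappa^{\mathbf x}}$ and $r_{\ell,\kappa}$ agree on every block with $\ell_j\le k_j$. In particular, $\phi(k)$ is the score of the truth.

It also follows that $r_{\ell,\kappa^{\mathbf x}}=r_{\ell,\kappa'}$, where $\kappa'$ equals $\kappa^{\mathbf x}$ on blocks with $\ell_j>k_j$ and equals $\kappa$ elsewhere. Each such block has $k_j<t$ or $\ell_j\ne(k-t)_j$. For affordable $\ell$, (6) therefore gives $d_H(\kappa',\kappa)\le v$ and $d_H(\ell,k-t)\le v$. Thus $\phi(\ell)$ is the score of a competitor.

On the event defining $p$, the truth is selected with probability at most $1/2$. Every other choice has loss at least $\varepsilon/8$, by (5). The model and the truth depend only on $(k,t,\kappa)$, so some fixed value of this triple has risk at least $\varepsilon p/16$. ∎

**Positivity.** Replace each density $r$, here and in Lemma B.4, by $(1-\eta)r+\eta$. This preserves the dimension and the bound $B$. It changes the law of the sample by at most $n\eta$ in total variation, and Hellinger distances by $O(\sqrt\eta)$. Our arguments apply to the objective $r\mapsto\Phi((1-\eta)r+\eta;\mathbf x,\xi)$, which is pointwise if $\Phi$ is. For small $\eta$ they therefore give the same bounds, up to constants, on positive models. In particular, we may assume in part (ii) that all values of $\varphi$ that occur are finite.

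### B.5 Proof of Theorem 3.3

Lemma B.4 supplies the term $\frac Vn\log\frac{en}V$ in (i) and (ii), and proves both parts when $B<2^{80}$. Assume $B\ge2^{80}$.

**Part (i).** Take
$$K=\lfloor\log_2B\rfloor,\qquad L=\big\lfloor\min\{n,\ Kv/40,\ (v/400)^2\}\big\rfloor\ge2v,\qquad\varepsilon=L/n.$$
Let $t=1$ and let $k$ be uniform. It suffices to show that $p\ge1/3$.

Each $n_j$ is $\mathrm{Binomial}(n,1/n)$, so $\mathbb E(1+n_j)^2\le5$ and $\mathbb E\sum_{j:k_j=0}n_j=L/K\le v/40$. By Markov's inequality, each of the following fails with probability at most $0.05$:
$$\sum_j(1+n_j)^2\le100L,\qquad\sum_{j:\,k_j=0}n_j\le v/2.\tag{7}$$

On $\mathcal E$, let $m$ be a median of $\phi$ under the uniform law on $\mathbb Z_K^L$, and set
$$f(w)=\min_{\ell:\ \phi(\ell)\ge m}\ \sum_{j:\,\ell_j\ne w_j}(1+n_j).$$
Changing $w_j$ changes $f$ by at most $1+n_j$. For uniform $w$, the Efron–Stein inequality gives $\operatorname{Var}f\le\frac12\sum_j(1+n_j)^2$. Since $f=0$ with probability at least $1/2$, we also have $\operatorname{Var}f\ge\frac12(\mathbb Ef)^2$. Under the first inequality in (7), it follows that $\mathbb Ef\le10\sqrt L\le v/40$. Then $f>v/2$ with probability at most $0.05$.

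By Lemma B.5, each of $k$ and $k-1$ is uniform given $\mathcal E$, $\phi$ and $(n_j)$. So with probability at least $0.99/2-3(0.05)>1/3$, the event $\mathcal E$ and (7) hold, $\phi(k)\le m$, and $f(k-1)\le v/2$. A minimizer $\ell$ in $f(k-1)$ then satisfies (6) and $d_H(\ell,k)\ge L-v/2\ge L/2$. It is affordable, and $\phi(\ell)\ge m\ge\phi(k)$. ∎

**Part (ii).** Take
$$\lambda=v/100,\qquad L=K=\min\{\lfloor\log_2B\rfloor,\lfloor n/\lambda\rfloor\},\qquad\varepsilon=K\lambda/n.$$
Index the blocks by $\mathbb Z_K$, and let $k_j=j$ and $t=1$. The vector $k-1$ is affordable unless $n_0>v$, which has probability at most $0.01$.

The densities with levels $k$ and $k-1$ have the same law $\nu$ under $q_0$. On $\mathcal E$, therefore,
$$n\big(\phi(k-1)-\phi(k)\big)=S:=\sum_jn_j\delta_j,\qquad\delta_j=\varphi(2^{(j-1)\bmod K},\nu)-\varphi(2^j,\nu).$$
Since $\sum_j\delta_j=0$, the variable $S$ is a sum of $n$ i.i.d. centered terms. Its variance is $\sigma^2=\lambda\sum_j\delta_j^2$, and $\mathbb ES^4\le3\sigma^4+\lambda\sum_j\delta_j^4\le4\sigma^4$.

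If $\sigma=0$, then $S=0$. Otherwise Hölder's inequality gives $\mathbb E|S|\ge\sigma/2$, and the Cauchy–Schwarz inequality gives $\frac12\mathbb E|S|=\mathbb ES_+\le\sigma\,\mathbb P(S>0)^{1/2}$. In both cases $\mathbb P(S\ge0)\ge1/16$. Thus $p\ge1/16-0.02>0.04$, and Lemma B.5 applies. ∎

**Part (iii).** Take $\varepsilon=1$, $L=10n^2$ and $H=700L$. Let $K$ be the least power of two that is at least $20n2^H$. For a suitable $C$, the hypothesis ensures $2^K\le B$.

Choose $d$ uniformly in $\{1,\dots,H\}$. Form two $H$-bit integers $s_0<s_1$ with a common uniform prefix of length $d-1$, with $d$-th bits 0 and 1 respectively, and with independent uniform remaining bits. For an independent uniform $w\in\mathbb Z_K^L$, set $k=w+s_1$ and $t=s_1-s_0$. Then $k$ is uniform and independent of $t$, and $k-t=w+s_0$ is uniform.

Condition on $\mathcal E$ and $\phi$. Sort $\mathbb Z_K^L$ by $\phi$, breaking ties in a fixed order, and cut the list into $32^L$ equal consecutive classes. Let $\chi(\ell)$ be the index of the class of $\ell$. Call $\ell$ *stable* if no change of a single coordinate increases $\chi$.

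*Step 1: at most a fraction $1/32$ of the points are stable.* Let $E_a$ be the set of stable points in class $a$, let $\pi_j$ delete coordinate $j$, and let $\mu$ denote uniform probability. The Loomis–Whitney inequality states that $\mu(E)^{L-1}\le\prod_j\mu(\pi_jE)$ for every $E\subseteq\mathbb Z_K^L$. Together with the AM–GM inequality and $\mu(E_a)\le32^{-L}$, it gives
$$\frac1L\sum_j\mu(\pi_jE_a)\ge\mu(E_a)^{1-1/L}\ge32\,\mu(E_a).$$
Two stable points that differ in one coordinate lie in the same class. So for fixed $j$, the sets $\pi_jE_a$ are disjoint. Summing over $a$ proves the claim.

*Step 2: $\chi(k)>\chi(k-t)$ with probability at most $0.6$.* Fix $w$. Given $d$ and the prefix, let $P_0$ and $P_1$ be the laws of the independent variables $\chi(w+s_0)$ and $\chi(w+s_1)$. The second exceeds the first with probability at most $\frac12+\mathrm{TV}(P_0,P_1)$.

Let $s$ be a uniform integer with bits $b_1,\dots,b_H$. Pinsker's inequality and the chain rule for mutual information give
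$$\tfrac12\,\mathbb E\,\mathrm{TV}(P_0,P_1)^2\le\frac1H\sum_{d=1}^HI\big(\chi(w+s);b_d\mid b_1,\dots,b_{d-1}\big)\le\frac{L\log32}H\le\frac1{200}.$$
Hence $\mathbb E\,\mathrm{TV}(P_0,P_1)\le0.1$.

*Step 3: conclusion.* With conditional probability at least $0.4-1/32$, the point $k-t$ is not stable and $\chi(k-t)\ge\chi(k)$. Changing one of its coordinates then gives an $\ell$ with $\chi(\ell)>\chi(k)$, and hence $\phi(\ell)\ge\phi(k)$. This $\ell$ has $d_H(\ell,k)\ge L-1\ge L/2$.

Some $n_j$ exceeds 1 with probability at most $n^2/(2L)=0.05$. The first sum in (6) is nonzero with probability at most $n2^H/K\le0.05$. Outside these two events, the left side of (6) is at most 2, so $\ell$ is affordable. Therefore $p\ge0.99(0.4-1/32)-0.1>1/4$, and Lemma B.5 gives $\mathcal R(\Phi)\ge1/64$. ∎
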